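# A Sharp Computational Threshold for Inference in Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a document is drawn from a mixture of $r$ topics, and every set of $s$ topics is well conditioned in the $\ell_1$ norm. When $s\ge 2r$, exhaustive search recovers the topic proportions with vanishing error. We determine how large $s$ must be for a polynomial-time algorithm to reach $\ell_1$ error $\epsilon$. For polylogarithmic condition numbers the threshold is $s=r\cdot\min(r,1/\epsilon)$, up to a factor $r^{o(1)}$. Above it we give algorithms that need no other assumption on the topics or their weights. They reach any constant error from a number of words nearly linear in $r$, and they attain the rate $\widetilde O(\sqrt{r/n})$ once $s$ and the document length $n$ exceed about $r^2$. Below the threshold, the randomized Exponential Time Hypothesis rules out polynomial-time inference, even when the word distribution of the document is known exactly.

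## 1 Introduction

A topic model explains each document as a mixture of a few distributions on words. Once the topics have been learned, every new document poses an *inference* problem: which topics produced it, and in what proportions? Building on Kleinberg and Sandler (2008), Arora, Ge, Koehler, Ma and Moitra (2016) solved this problem for topic matrices with small condition numbers.

One of their conditions, the *restricted* $\ell_1$ condition number, concerns only small sets of topics. Statistically it is all that one needs. However, their analysis uses it only after the topics of the document have been identified by other means. This paper asks when the restricted condition alone makes inference tractable, and answers with matching upper and lower bounds.

### 1.1 Setup and Overview

There are $k$ topics and $D$ words. The known topic matrix $A\in\mathbb R^{D\times k}$ has probability vectors as its columns. An unknown probability vector $x^*\in\mathbb R^k$ has at most $r$ nonzero entries. We see $n$ independent words from $Ax^*$ and want to estimate $x^*$ in $\ell_1$ norm. The restricted condition number of *order* $s$, written $\kappa_s(A)$, is the least $\kappa$ such that $\|Av\|_1\ge\|v\|_1/\kappa$ for all $s$-sparse $v$.

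**Global vs. Restricted Conditioning.** The thresholded linear inverse of Arora et al. needs an approximate left inverse of the whole matrix, and uses $\widetilde O(r^2/\epsilon^2)$ words when its entries are bounded. Their faster rate $\widetilde O(\kappa_r\sqrt{r/n})$ assumes that the support of $x^*$ is known and that its weights are bounded below. Bing, Bunea, Strimas-Mackey and Wegkamp (2022) analyze the maximum likelihood estimator (MLE) with unknown support. They need conditioning on a cone that contains dense vectors, and their bounds depend on ratios of word probabilities.

Restricted conditioning implies neither global assumption. Take one topic that is uniform on the vocabulary, and one point mass for each word. Then $\kappa_s\le2$ for all $s\le D/4$. But the first topic is the average of the others, so there is no useful left inverse and the cone condition fails. If a document with $n<D$ words is drawn from the first topic, the MLE gives that topic weight zero.

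In compressed sensing, a bound on $\kappa_s$ is called the RIP-1 property. Linear programming decodes the RIP-1 matrices that come from lossless expanders (Berinde et al., 2008). The example shows that the usual convex programs do not handle general ones. On the negative side, Sontag and Roy (2011) proved NP-hardness of inference for worst-case documents. Zhang et al. (2014) and Foster et al. (2015) proved hardness for sparse regression. None of these results promises a well-conditioned topic matrix.

**Main results.** Let $\widetilde O$ hide powers of $\log(nk)$.

1. If $\kappa_s\le\kappa$ at an order $s=O(\kappa^2r/\epsilon+r\log\log(nk))$, a polynomial-time algorithm reaches error $\epsilon$ from $\widetilde O(\kappa^4r/\epsilon^3)$ words (Theorem 3.1).
2. If $\kappa_s\le\kappa$ at order $s=16\kappa^4r^2$, a polynomial-time algorithm reaches error $\widetilde O(\kappa\sqrt{r/n})$ once $n\ge Cs\log^3(nk)$ (Theorem 4.1). This matches the known-support rate of Arora et al., without knowing the support and without a lower bound on the weights.
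3. Let $s=r^\omega$ with $1<\omega<2$, and let $\delta>0$. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm reaches error $r^{-\delta}\cdot r/s$. This holds even if $\kappa_s$ is polylogarithmic in $r$ and $Ax^*$ is given exactly (Theorem 5.1).

Thus, when $\kappa_s$ and $\log k$ are polylogarithmic in $r$, the attainable error for long documents is as follows.

| Order $s=r^\omega$ | Exhaustive search | Polynomial time |
|---|---|---|
| $1<\omega<2$ | tends to $0$ | $(r/s)\cdot r^{\pm o(1)}$ |
| $\omega>2$ | tends to $0$ | tends to $0$ |

The algorithms rely on the fact that topics are nonnegative and so cannot cancel. The lower bound shows where this stops helping. A few heavy topics of unknown weight can simulate cancellation among light ones, and so hide a satisfiability instance in about an $r/s$ fraction of the document.

## 2 Notations and Setup

We write $A_i$ for the $i$th topic, $A_J$ for the columns indexed by $J$, and $p=Ax^*$. Logarithms are natural unless a base is shown. Let $L=\log(nk)$, and assume $n\ge2$ and $nk\ge16$. The letters $C,C_0$ denote absolute constants. We treat convex programs as solved exactly; inverse-polynomial accuracy affects only the constants.

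**Definition 2.1 (restricted $\ell_1$ condition number).**
$$\kappa_s(A)=\sup\{\|v\|_1/\|Av\|_1:\ v\ne0,\ |\operatorname{supp}v|\le s\}.$$

This is the quantity in Assumption 5.2 of Arora et al., with the order made explicit. It is at least $1$ and is nondecreasing in $s$.

**Assumption 2.2 (randomized ETH; Impagliazzo and Paturi, 2001).** For some $c>0$, no bounded-error randomized algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$.

Calabro et al. (2008) proved that this implies the same statement, with another $c>0$, for formulas promised to have at most one satisfying assignment. We use the assumption only in Section 5.

## 3 Rate of the Greedy Likelihood Estimator

In this section we add topics one at a time and stop early. For $x\in\mathbb R^k_{\ge0}$ define
$$q_x=Ax+\frac1{nk}A\mathbf 1,\qquad F(x)=\widehat{\mathbb E}_w\log q_x(w)-\|x\|_1,\qquad \Gamma(x)=F(x^*)-F(x),$$
where $\widehat{\mathbb E}$ averages over the $n$ words of the document. The function $F$ is a smoothed concave log-likelihood. Let $x^S$ maximize $F$ over nonnegative vectors supported in $S$.

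> **Algorithm 1: Greedy Likelihood**
>
> **Input:** A document and a number of steps $t$.
>
> 1. Start with $S=\emptyset$.
> 2. Repeat $t$ times: add to $S$ a topic $i\in[k]$ that maximizes $F(x^{S\cup\{i\}})$.
> 3. Output $\hat x=x^S$.

**Theorem 3.1.** Suppose $t\ge10r\log L$ and $\kappa_{t+r}(A)\le\kappa$. With probability at least $1-1/(nk)$,
$$\|\hat x-x^*\|_1\le C\left(\frac{\kappa^2r}{t}+\kappa\sqrt{\frac{tL}{n}}\right).$$

The first main result follows by taking $t$ of order $\kappa^2r/\epsilon+r\log L$.

Greedy fitting of mixtures goes back to Li and Barron (1999). Their $1/t$ bound in relative entropy would require order about $r/\epsilon^2$ here. To reach $r/\epsilon$, we show that the curvature encountered by a greedy step shrinks with the current error. Using restricted conditioning to speed up greedy selection follows Shalev-Shwartz et al. (2010).

We begin with a standard concentration bound, proved in Appendix A.

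**Lemma 3.2.** There is $C_0\ge1$ such that, for each $t\ge1$, with probability at least $1-1/(nk)$, every $t$-sparse $x\ge0$ with $\|x\|_1\le1$ satisfies
$$\|Ax-p\|_1\le C_0\sqrt{\max(\Gamma(x),\,tL/n)}.$$

For $x=x^S$, optimality gives
$$\widehat{\mathbb E}_w\,\frac{A_{wi}}{q_x(w)}=1\quad\text{whenever }x_i>0.\tag{1}$$
Multiplying by $x_i$ and summing shows $\|x^S\|_1\le1$, so the lemma applies to these vectors.

In particular, the best $x^S$ with $|S|\le r$ has $\Gamma\le0$. Exhaustive search therefore has error at most $C_0\kappa_{2r}\sqrt{rL/n}$, as claimed in the introduction.

**Lemma 3.3.** Let $x=x^S$ and $0\le\theta\le1/2$. The next greedy step increases $F$ by at least
$$\frac1r\left(\theta\,\Gamma(x)-\theta^2\|x-x^*\|_1\right).$$

*Proof.* Put $v=(x^*-x)_+$ and $u=(x-x^*)_+$. Let $\alpha_w=(Av)_w/q_x(w)$ and $\beta_w=(Au)_w/q_x(w)$. Since $0\le u\le x$, we have $0\le\beta_w\le1$, and (1) gives $\widehat{\mathbb E}\beta=\|u\|_1$. Also,
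$$\Gamma(x)=\widehat{\mathbb E}\log(1+\alpha-\beta)-\|v\|_1+\|u\|_1 .$$
By concavity of the logarithm, and then $\log(1+y)\ge y-y^2/2$ for $y\ge0$,
$$
\begin{aligned}
\log(1+\theta\alpha)&\ge\theta\log(1+\alpha-\beta)+(1-\theta)\log\Big(1+\frac{\theta\beta}{1-\theta}\Big)\\
&\ge\theta\log(1+\alpha-\beta)+\theta\beta-\theta^2\beta .
\end{aligned}
$$
Averaging gives $F(x+\theta v)-F(x)\ge\theta\Gamma(x)-\theta^2\|u\|_1$.

For nonnegative $y_i$ we have $\log(1+\sum_i y_i)\le\sum_i\log(1+y_i)$. Because $A$ is nonnegative, this yields
$$F(x+\theta v)-F(x)\le\sum_{i\in\operatorname{supp}x^*}\big(F(x+\theta v_ie_i)-F(x)\big).$$
There are at most $r$ terms, and each is at most the gain of the greedy step. ∎

*Proof of Theorem 3.1.* Work on the event of Lemma 3.2, and let $\Gamma_i$ be the value of $\Gamma$ after $i$ steps. The error after $i\le t$ steps is at most
$$C_0\kappa\sqrt{\max(\Gamma_i,tL/n)}.\tag{2}$$
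The sequence $\Gamma_i$ is nonincreasing. Since $p\le A\mathbf 1$, we have $\Gamma_0\le\log(1+nk)-1\le L$.

If $\Gamma_t\le tL/n$, then (2) finishes the proof. Otherwise, apply Lemma 3.3 with $\theta=\frac12\min(1,\sqrt{\Gamma_i}/(C_0\kappa))$. Together with (2) this gives, for all $i<t$,
$$\Gamma_i-\Gamma_{i+1}\ge\frac{\Gamma_i}{4r}\min\Big(1,\frac{\sqrt{\Gamma_i}}{C_0\kappa}\Big).$$
While $\Gamma_i>C_0^2\kappa^2$, each step multiplies it by at most $1-1/(4r)$. There are at most $4r\log L+1\le t/2$ such steps. In every other step, convexity gives
$$\Gamma_{i+1}^{-1/2}-\Gamma_i^{-1/2}\ge\tfrac12\Gamma_i^{-3/2}(\Gamma_i-\Gamma_{i+1})\ge\frac1{8C_0\kappa r}.$$
Hence $\sqrt{\Gamma_t}\le16C_0\kappa r/t$. Substituting in (2) proves the theorem. ∎

## 4 Recovery Guarantees at Order $r^2$

The first term in Theorem 3.1 does not decrease as the document grows. In this section we remove it when the order is about $r^2$. The algorithm applies linear inverses, as Arora et al. do, but only to small groups of topics. A tournament decides which topics to keep.

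**Theorem 4.1.** Let $\kappa\ge1$ be an integer and let $s=16\kappa^4r^2$. Suppose $\kappa_s(A)\le\kappa$ and $n\ge CsL^3$. Algorithm 2 runs in polynomial time, and with probability at least $1-1/(nk)$,
$$\|\hat x-x^*\|_1\le C\kappa\sqrt{rL^3/n}.$$

The tournament uses the following lemma. Its second part is a fractional form of a theorem of Dor (1975), which says that well-conditioned vectors in $L_1$ carry substantial mass on disjoint sets.

**Lemma 4.2.** If $|J|\le s$ and $\kappa_s(A)\le\kappa$, there is $B\in\mathbb R^{J\times D}$ with $BA_J=\mathrm{Id}$ whose columns have Euclidean norm at most $\kappa$. The nonnegative functions $f_j(w)=B_{jw}^2/\kappa^2$ satisfy
$$\sum_{j\in J}f_j(w)\le1\quad\text{for all }w,\qquad\langle f_j,A_j\rangle\ge\kappa^{-2}\quad\text{for all }j\in J.$$

*Proof.* For $\sigma\in\{\pm1\}^J$, the functional $A_Jv\mapsto\langle\sigma,v\rangle$ has norm at most $\kappa$ on a subspace of $\ell_1^D$. By Hahn–Banach, there is $g_\sigma$ with $\|g_\sigma\|_\infty\le\kappa$ and $g_\sigma^\top A_J=\sigma^\top$.

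Set $B=\mathbb E_\sigma[\sigma g_\sigma^\top]$ for uniform $\sigma$. Then $BA_J=\mathrm{Id}$, and Bessel's inequality gives $\sum_jB_{jw}^2\le\mathbb E_\sigma g_\sigma(w)^2\le\kappa^2$. Finally, Jensen's inequality gives $\sum_wA_{wj}B_{jw}^2\ge(BA_J)_{jj}^2=1$. ∎

Such a matrix can be found by a second-order cone program.

Split the document into $\lceil\log_2n\rceil(\lceil\log_{4/3}k\rceil+1)$ batches of equal size $n'$, discarding leftover words. Put $\zeta=\sqrt{4L/n'}$. The hypothesis on $n$ gives $\zeta\le1/\sqrt s$ and $\zeta=O(\sqrt{L^3/n})$. The algorithm maintains a coordinatewise lower bound $\ell$ on $x^*$.

> **Algorithm 2: Tournament of Linear Inverses**
>
> **Input:** A document, $r$ and $\kappa$.
>
> Start with $\ell=0$ and run $\lceil\log_2n\rceil$ phases of the following steps.
>
> 1. Set $J=[k]$, $\mu=1-\|\ell\|_1$ and $\Delta=\mu/(4r)+10\kappa\zeta$.
> 2. While $|J|>s$, play a round. Let $\hat p$ be the empirical distribution of a fresh batch. Form as many disjoint groups of size $s$ in $J$ as possible. In each group, take the functions $f_j$ of Lemma 4.2 and delete from $J$ the $s/2$ topics with the lowest scores
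> $$U_j=\Big(\sqrt{\langle f_j,\hat p\rangle}+\zeta\Big)^2-\langle f_j,A\ell\rangle .$$
> 3. Take $B$ from Lemma 4.2 for the remaining set $J$, and $\hat p$ from a fresh batch. Let $\hat v=B(\hat p-A\ell)$, extended by zero outside $J$.
> 4. Set $\tilde x=\ell+\hat v$. Then add $(\hat v_j-\Delta)_+$ to each $\ell_j$.
>
> **Output:** The last $\tilde x$, with all but its $r$ largest entries in absolute value set to zero.

Each round deletes at least a quarter of $J$, so there are enough batches. Each phase computes at most $2k$ scores. Appendix A shows that with probability at least $1-1/(nk)$, every test and every inverse used by the algorithm satisfies
$$\Big|\sqrt{\langle f_j,\hat p\rangle}-\sqrt{\langle f_j,p\rangle}\Big|\le\zeta,\qquad\|B(\hat p-p)\|_2\le2\kappa\zeta.\tag{3}$$

**Lemma 4.3.** Assume (3), and suppose a phase starts with $0\le\ell\le x^*$. Then $v=x^*-\ell$ satisfies $\|\hat v-v\|_2\le\Delta$.

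*Proof.* The vector $v$ is nonnegative and $r$-sparse, and $\|v\|_1=\mu$. In any group, (3) and Lemma 4.2 give
$$\frac{v_j}{\kappa^2}\le\langle f_j,Av\rangle\le U_j\le\langle f_j,Av\rangle+4\zeta\sqrt{\langle f_j,p\rangle}+4\zeta^2 .$$
The first inequality uses nonnegativity: topics other than $j$, inside or outside the group, can only raise its score.

Sum over the group. By Cauchy–Schwarz and $\zeta\le1/\sqrt s$, we get $\sum_jU_j\le\mu+8\zeta\sqrt s$. The scores are nonnegative, so a deleted topic has score at most $2/s$ times this sum. The total weight deleted during the phase is therefore
$$\|v_{J^c}\|_1\le\frac{2\kappa^2r}{s}\big(\mu+8\zeta\sqrt s\big)=\frac{\mu}{8\kappa^2r}+4\zeta .$$
Since $\hat v-v=B(\hat p-p)+BAv_{J^c}-v_{J^c}$, we conclude that
$$\|\hat v-v\|_2\le2\kappa\zeta+2\kappa\|v_{J^c}\|_1\le\Delta.\qquad∎$$

*Proof of Theorem 4.1.* Assume (3). By Lemma 4.3, the amount added to $\ell_j$ lies between $(v_j-2\Delta)_+$ and $v_j$. So the invariant $0\le\ell\le x^*$ is preserved, and the next value of $\mu$ is at most
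$$2r\Delta=\mu/2+20r\kappa\zeta.$$
In the last phase, $\mu\le2/n+40r\kappa\zeta$, and hence $\|\tilde x-x^*\|_2\le\Delta\le21\kappa\zeta$.

The output is the $r$-sparse vector nearest to $\tilde x$, so $\|\hat x-x^*\|_2\le42\kappa\zeta$. This difference is $2r$-sparse, so its $\ell_1$ norm is at most $42\sqrt{2r}\,\kappa\zeta$. ∎

## 5 Computational Lower Bounds

In this section we show that the orders required by both algorithms are essentially optimal.

**Theorem 5.1.** Assume the randomized ETH. There is an absolute constant $C$ such that, for all fixed $1<\omega<2$ and $\delta>0$, no randomized polynomial-time algorithm solves the following problem with probability $2/3$.

The input consists of $r$, a rational topic matrix $A$, and the exact vector $Ax^*$ for an $r$-sparse probability vector $x^*$. With $s=\lceil r^\omega\rceil$, it is promised that $\kappa_s(A)\le\log^Cr$ and $\log k\le C\log^3r$. The output must satisfy
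$$\|\hat x-x^*\|_1\le r^{-\delta}\cdot r/s .$$

An algorithm that knows $Ax^*$ can generate documents from it, so the theorem covers documents of every polynomial length.

The proof has two stages. We first encode a formula as a *signed* linear system that is well conditioned at an order far above the sparsity of its solution. We then simulate the signs with heavy background topics.

Consistency equations between signed local assignments come from hardness proofs for lattice problems (Arora et al., 1997; Dinur et al., 2003). Hashing short lists of labels to create a gap is in the spirit of Lin (2019). Here we must also control *every* sparse signed vector, including on satisfiable instances. We do so with two families of linear hashes that commute.

### 5.1 Linear Hashing

For a map $\pi$ and a real function $z$ on its domain, write $\pi z$ for the pushforward, $(\pi z)(y)=\sum_{\pi(u)=y}z(u)$. We view $|z|$ as a measure. The next lemma is an instance of the expanders of Guruswami, Umans and Vadhan (2009); Appendix B checks the parameters.

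**Lemma 5.2.** Fix $0<\alpha\le1$. For $m,K\ge2$ and $0<\gamma\le1/4$, there are $Q=(m\log K/\gamma)^{O(1/\alpha)}$ linear maps $h_a:\mathbb F_2^m\to\mathbb F_2^d$, with $2^d\le QK^{1+\alpha}$, such that
$$\mathbb E_a|h_a(T)|\ge(1-\gamma)|T|\quad\text{whenever }|T|\le K.$$
They can be constructed in time polynomial in $m$, $Q$ and $\log K$.

We need three consequences. Let $\nu\ge0$ have at most $K$ points in its support. Decode each $y$ in the range of $h_a$ to a point of $h_a^{-1}(y)$ of largest $\nu$-weight. The correctly decoded mass is $\int_0^\infty|h_a(\{\nu>t\})|\,dt$. Therefore
$$\mathbb E_a\,\nu(\text{wrongly decoded points})\le\gamma\|\nu\|_1.\tag{4}$$

Next, for any map $\pi$ and any decoder, at most one point of each fibre is decoded correctly. The triangle inequality in each fibre gives, for signed $z$,
$$\big\|\,\pi|z|-|\pi z|\,\big\|_1\le2\,|z|(\text{wrongly decoded points}).\tag{5}$$

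Together these give the RIP-1 inequality of Berinde et al. (2008). For $K$-sparse $z$,
$$\mathbb E_a\|h_az\|_1\ge(1-2\gamma)\|z\|_1.\tag{6}$$

### 5.2 A Well-Conditioned Signed System

Take a 3-CNF formula with $m^2$ variables and $M=O(m^6)$ clauses, where $m$ is large. We can make the number of variables a square by adding variables fixed by unit clauses. Arrange an assignment as a matrix $X\in\mathbb F_2^{m\times m}$. Set
$$r=2^{\lceil\sqrt m\rceil},\qquad s=\lceil r^\omega\rceil .$$
Apply Lemma 5.2 with $K=3s$, $\gamma=1/(80Mm)$ and $\alpha=1$. Write the maps as matrices $H_1,\dots,H_Q\in\mathbb F_2^{d\times m}$. Then $Q=m^{O(1)}$ and $d=O(\sqrt m)$, so $d+3\le m$.

For each clause $c$, let $E_c\in\mathbb F_2^{3\times m}$ select three rows of $X$ that contain its variables. Let $W_{a,c}$ be $H_a$ stacked above $E_c$. We use two kinds of *views* of an assignment, each with a set of *labels*.

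- The **row view** $(a,c)$ is meant to hold $W_{a,c}X$. Its labels are the matrices $U\in\mathbb F_2^{(d+3)\times m}$ whose last three rows satisfy $c$.
- The **column view** $b\in[Q]$ is meant to hold $XH_b^\top$. Its labels are the matrices $V\in\mathbb F_2^{m\times d}$ whose rows lie in the range of $H_b$.

There are $r_0=QM+Q$ views and $2^{O(m^{3/2})}$ labels. A row view and a column view can both compute $W_{a,c}XH_b^\top$, through the maps
$$\pi_b(U)=UH_b^\top,\qquad\pi_{a,c}(V)=W_{a,c}V.$$

Let $z$ be a real vector with one block $z_v$ for each view $v$, indexed by the labels of that view. Let $\sigma_v(z)$ be the sum of the entries of $z_v$. Define $G$ by
$$Gz=\big(\pi_bz_{a,c}-\pi_{a,c}z_b\big)_{a,c,b}.$$
Its entries lie in $\{0,\pm1\}$, with at most $QM$ nonzero entries per column.

The construction does not use a satisfying assignment. For the analysis, suppose there is exactly one, $X^*$. Call the label that $X^*$ gives to each view *true*, and all other labels *false*. The indicator $z^*$ of the true labels satisfies $Gz^*=0$ and $\sigma_v(z^*)=1$ for all $v$.

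**Lemma 5.3.** Every $s$-sparse $z$ satisfies
$$\|z\|_1\le20QM^2\Big(\|Gz\|_1+\sum_v|\sigma_v(z)|\Big).$$

*Proof.* All expectations are over independent uniform $a,b,c$. Put
$$Z=\mathbb E\|z_{a,c}\|_1+\mathbb E\|z_b\|_1,$$
$$e=\mathbb E\big\|\pi_bz_{a,c}-\pi_{a,c}z_b\big\|_1,\qquad e'=\mathbb E\big\|\pi_b|z_{a,c}|-\pi_{a,c}|z_b|\big\|_1 .$$
Let $\phi_v$ be the mass that $|z_v|$ puts on false labels.

*Step 1: there is little cancellation.* Decode $U$ from $UH_b^\top$ one row at a time, using the marginal of $|z_{a,c}|$ on that row. By (4) and a union bound over the $d+3\le m$ rows, the wrongly decoded mass is at most $m\gamma\|z_{a,c}\|_1$ on average over $b$.

Likewise, $\pi_{a,c}(V)$ contains $H_aV$, from which we decode $V$ one column at a time. The wrongly decoded mass is at most $m\gamma\|z_b\|_1$ on average over $a$. By (5),
$$e'\le e+2m\gamma Z.\tag{7}$$

*Step 2: false column labels have little mass.* For each $a$, let $\nu_a$ be the measure on $\mathbb F_2^m$ obtained by summing, over all clauses $c$, the marginals of $|z_{a,c}|$ on each of the last three rows. Its support has at most $3s$ points, and $\mathbb E\|\nu_a\|_1\le3MZ$. Let $g_{a,b}$ be the decoder in (4) for $\nu_a$ and $H_b$.

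Apply $g_{a,b}$ to the rows of a label $V$ of view $b$. The result is an assignment $X$ with $XH_b^\top=V$. If $V$ is false, then $X\ne X^*$, so $X$ violates some clause.

Let $Y_{a,b,c}$ be the set of $(d+3)\times d$ matrices whose last three rows decode under $g_{a,b}$ to rows that violate $c$. We have just shown that
$$\phi_b\le\sum_c(\pi_{a,c}|z_b|)(Y_{a,b,c}).$$
Every label $U$ of view $(a,c)$ satisfies $c$. So $\pi_b(U)\in Y_{a,b,c}$ only if one of its last three rows is decoded wrongly. Hence
$$\sum_c(\pi_b|z_{a,c}|)(Y_{a,b,c})\le\nu_a(\text{points wrongly decoded by }g_{a,b}).$$
Averaging the last two displays and using (4) gives
$$\mathbb E\phi_b\le Me'+3M\gamma Z.\tag{8}$$

*Step 3: false row labels have little mass.* A false label $U$ differs from the true label in some row. By Lemma 5.2 with $|T|=2$, we have $\pi_b(U)\ne W_{a,c}X^*H_b^\top$ for at least half of all $b$. On the column side, only false labels map to a value other than $W_{a,c}X^*H_b^\top$. Therefore
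$$\tfrac12\mathbb E\phi_{a,c}\le e'+\mathbb E\phi_b.\tag{9}$$

Combining (7), (8) and (9),
$$\mathbb E\phi_{a,c}+\mathbb E\phi_b\le5Me'+9M\gamma Z\le5Me+19Mm\gamma Z\le5Me+Z/4 .$$
Each view has exactly one true label, so $\|z_v\|_1\le|\sigma_v(z)|+2\phi_v$. Thus
$$Z\le\sum_v|\sigma_v(z)|+10Me+Z/2.$$
The lemma follows from $\|z\|_1\le QMZ$ and $e\le\|Gz\|_1$. ∎

The solution $z^*$ has sparsity $m^{O(1)}$, while the order is $2^{\Omega(\sqrt m)}$. So for signed matrices no order polynomial in the sparsity and the condition number suffices. Nonnegativity is essential in Theorem 4.1.

### 5.3 From Signs to Topics

Fix $0<\alpha\le1$ with $\omega\alpha<\min(\delta,2-\omega)$. Let $R$ be the largest power of two that is at most $r/(2r_0)$. We use $R$ copies of the signed system, indexed by $u\in\mathbb F_2^{\log_2R}$.

Name the rows of $G$ by distinct strings $\rho\in\mathbb F_2^{m'}$, where $m'=O(m)$. Put
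$$\Omega=\mathbb F_2^{m'}\times\mathbb F_2\times\mathbb F_2^{\log_2R},\qquad\Omega_0=\{0\}\times\mathbb F_2\times\mathbb F_2^{\log_2R}.$$
A point $(\rho,\tau,u)\in\Omega$ records a row, a sign and a copy.

Apply Lemma 5.2 on $\Omega$ with this $\alpha$, with $K=2QMs$, and with error parameter $1/16$. We obtain $m^{O(1/\alpha)}$ linear maps $h_i:\Omega\to\mathbb F_2^{d'}$, where
$$2^{d'}\le m^{O(1/\alpha)}s^{1+\alpha}.\tag{10}$$
A linear map that is not injective on $\Omega_0$ shrinks it by at least half. Since $|\Omega_0|=2R\le K$, at most an eighth of the maps do so. Discard them, and let $I$ index the rest. Pushforwards do not increase the $\ell_1$ norm, so (6) gives
$$\frac1{|I|}\sum_{i\in I}\|h_i\psi\|_1\ge\frac34\|\psi\|_1\quad\text{for all $K$-sparse }\psi.\tag{11}$$

The vocabulary has a *marker* word $(u,v)$ for each copy and view. It also has a *hashed* word $(i,y)$ for each $i\in I$ and $y\in\mathbb F_2^{d'}$. Define a nonnegative matrix $\widetilde A$ with two kinds of columns.

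- There is a **label topic** for each copy $u$ and each label $j$ of each view $v$. It has weight $1$ on the marker $(u,v)$. For each nonzero entry $G_{\rho j}=(-1)^\tau$ and each $i\in I$, it adds weight $1/|I|$ to the word $(i,h_i(\rho,\tau,u))$.
- There is a **background topic** for each $i\in I$ and each coset $P$ of $h_i(\Omega_0)$. It is the uniform distribution on $\{i\}\times P$.

All column sums lie in $[1,1+QM]$. Let $A$ be $\widetilde A$ with its columns normalized.

**Lemma 5.4.** $\kappa_s(A)\le m^{O(1)}$, with an absolute constant in the exponent.

*Proof.* Take an $s$-sparse coefficient vector. Let $z^u$ be its part on the label topics of copy $u$, and let $\chi$ be its part on the backgrounds. Let $o$ be its image under $\widetilde A$, and let $o_i$ be the restriction of $o$ to the words $(i,\cdot)$. Define
$$\psi(\rho,\tau,u)=\sum_{j:\,G_{\rho j}=(-1)^\tau}z^u_j,$$
and let $\psi'$ be the translate of $\psi$ by $(0,1,0)$. Then $\psi-\psi'$ is $K$-sparse, and $\|\psi-\psi'\|_1=2\sum_u\|Gz^u\|_1$.

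The vector $o_i$ equals $h_i\psi/|I|$ plus a background term. That term is invariant under translation by $h_i(0,1,0)$. Since $h_i$ is linear, subtracting this translate of $o_i$ from $o_i$ leaves exactly $h_i(\psi-\psi')/|I|$. Hence $2\|o_i\|_1\ge\|h_i(\psi-\psi')\|_1/|I|$, and (11) gives
$$\sum_i\|o_i\|_1\ge\frac34\sum_u\|Gz^u\|_1 .$$
The marker $(u,v)$ has value $\sigma_v(z^u)$. Applying Lemma 5.3 to each copy yields
$$\sum_u\|z^u\|_1\le27QM^2\|o\|_1.$$
The backgrounds have disjoint supports, so $\|\chi\|_1\le\|o\|_1+(1+QM)\sum_u\|z^u\|_1$. Normalizing the columns costs one more factor of at most $1+QM$. ∎

Let $\Lambda=Q^2M$. Let $\tilde p$ have weight $1$ on every marker and weight $\Lambda/|I|$ on every hashed word. Its total mass is $T=Rr_0+\Lambda2^{d'}$. The distribution $p=\tilde p/T$ can be written down without knowing $X^*$.

**Lemma 5.5.** For large $m$, we have $p=Ax^*$ for an $r$-sparse probability vector $x^*$. It gives weight at least $1/T$ to every true label topic and weight zero to every false one.

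*Proof.* Take $z^u=z^*$ in every copy. Every marker then has weight $1$.

For each of the $\Lambda$ triples $(a,c,b)$, the two true labels meet the same row of $G$, with opposite signs. So the function $\psi$ from the previous proof is the indicator of $\Lambda$ cosets of $\Omega_0$. Each is mapped bijectively by $h_i$ onto a coset of $h_i(\Omega_0)$. Thus $h_i\psi$ is constant on those cosets, with values in $[0,\Lambda]$.

Nonnegative background weights can therefore raise every hashed word to exactly $\Lambda/|I|$. Multiplying each coefficient by its column sum and dividing by $T$ gives $x^*$. By (10), its sparsity is at most
$$Rr_0+\frac{|I|\,2^{d'}}{2R}\le\frac r2+m^{O(1/\alpha)}r^{\omega(1+\alpha)-1}\le r,$$
because $\omega(1+\alpha)<2$ and $m\le(\log_2r)^2$. ∎

The last display explains the threshold at $r^2$. The construction needs about $s/r$ backgrounds, and they count toward the sparsity of the document.

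*Proof of Theorem 5.1.* Given a formula with at most one satisfying assignment, build $A$ and $p$ in time $2^{O(m^{3/2})}$. Run the supposed algorithm, stopping it at its polynomial time bound.

Suppose the formula is satisfiable. Lemmas 5.4 and 5.5 show that the promises hold, since $m\le(\log_2r)^2$ and $\log k=O(m^{3/2})$. By (10) and $\omega\alpha<\delta$, for large $m$,
$$\frac R{2T}\ge m^{-O(1/\alpha)}\,\frac r{s^{1+\alpha}}>r^{-\delta}\cdot\frac rs .$$
So with probability at least $2/3$, one of the $R$ copies has total error below $1/(2T)$ on its label topics. Thresholding that copy at $1/(2T)$ returns exactly its true labels, and the row labels reveal $X^*$.

We try all copies and accept only if we find a satisfying assignment. This decides unique 3-SAT on $N=m^2$ variables in randomized time $2^{O(N^{3/4})}$, contradicting Assumption 2.2. ∎

## 6 Conclusion

Under restricted $\ell_1$ conditioning, order $2r$ is enough for statistical recovery. Polynomial-time recovery to error $\epsilon$ requires order about $r\cdot\min(r,1/\epsilon)$, and that order suffices. The gap rests on a worst-case hypothesis, and longer documents do not close it.

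The bounds match in the exponent of $r$, and three finer questions remain open. The hard matrices have polylogarithmic condition number and quasi-polynomially many topics; we do not know whether a constant condition number and polynomially many topics are enough for hardness. We do not know whether the $1/\epsilon^3$ dependence of the document length in Section 3 can be reduced to $1/\epsilon^2$ at the same order. Finally, our condition is incomparable with the $\ell_\infty\to\ell_1$ condition of Arora et al., and it would be useful to have one efficient guarantee that covers both.

## A Missing Proofs in Sections 3 and 4

*Proof of Lemma 3.2.* Let $H(x)=\sum_w(\sqrt{p_w}-\sqrt{q_x(w)})^2$. We have $q_{x^*}\ge p$ and $\|q_x\|_1=\|x\|_1+1/n$. For fixed $x\ge0$, the inequality $y\le e^{y-1}$ gives
$$\mathbb E\,e^{-n\Gamma(x)/2}\le\Big(\sum_w\sqrt{p_wq_x(w)}\Big)^ne^{n(1-\|x\|_1)/2}\le e^{1/2-nH(x)/2}.$$
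Consider the $t$-sparse vectors in $[0,1]^k$ whose entries are multiples of $(nk)^{-2}$. There are at most $(nk)^{4t}$ of them. By Markov's inequality and a union bound, with probability at least $1-1/(nk)$ every such $x'$ satisfies
$$H(x')\le\Gamma(x')+11tL/n .$$

Given $x$ as in the lemma, round it down to such an $x'$. Then
$$0\le q_x-q_{x'}\le(nk)^{-2}A\mathbf 1\le q_{x'}/n,$$
so $\Gamma(x')\le\Gamma(x)+1/n$. Also $\|Ax-q_{x'}\|_1\le2/n$. By Cauchy–Schwarz, $\|p-q_{x'}\|_1\le\sqrt{6H(x')}$. Combining these bounds proves the lemma. ∎

*Proof of (3).* Each function $f_j$ and each matrix $B$ is determined before its batch is read, so we may treat it as fixed.

The function $f_j$ takes values in $[0,1]$. Apply Hoeffding's inequality in its relative entropy form, and use $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. The first bound in (3) then fails with probability at most $2e^{-n'\zeta^2}=2(nk)^{-4}$.

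The columns of $B$ have norm at most $\kappa$, so $\mathbb E\|B(\hat p-p)\|_2\le\kappa/\sqrt{n'}\le\kappa\zeta/2$. Changing one word changes this norm by at most $2\kappa/n'$. By McDiarmid's inequality, the second bound fails with probability at most $e^{-n'\zeta^2}=(nk)^{-4}$.

There are at most $2nk$ tests and at most $n$ inverses used in Step 3. The total failure probability is at most $5(nk)^{-3}\le1/(nk)$. ∎

## B Missing Proofs in Section 5

*Proof of Lemma 5.2.* We use Theorem 3.3 of Guruswami, Umans and Vadhan (2009), which states the following. Let $E$ be an irreducible polynomial of degree $m$ over $\mathbb F_Q$, and let $b,l$ be positive integers. For a polynomial $f$ of degree less than $m$ and for $a\in\mathbb F_Q$, set
$$h_a(f)=\Big(f(a),\ (f^{b}\bmod E)(a),\ \dots,\ (f^{b^{l-1}}\bmod E)(a)\Big)\in\mathbb F_Q^l .$$
Then every set $T$ of at most $b^l$ such polynomials satisfies
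$$\sum_a|h_a(T)|\ge\big(Q-(m-1)(b-1)l\big)|T|.$$

Let $b$ be the least power of two that is at least $(2m\lceil\log_2K\rceil/\gamma)^{1/\alpha}$. Let $Q$ be the largest power of two that is at most $b^{1+\alpha}$, and let $l=\lceil\log_bK\rceil$. Then $b^l\ge K$, and
$$\frac{mbl}{Q}\le\frac{2ml}{b^\alpha}\le\gamma,\qquad Q^l\le Q\,b^{(1+\alpha)(l-1)}\le QK^{1+\alpha}.$$
Raising to the power $b$ is additive in characteristic two, so each $h_a$ is $\mathbb F_2$-linear, as observed by Cheraghchi (2010). Identify $\mathbb F_2^m$ with the polynomials whose coefficients are $0$ or $1$, and identify $\mathbb F_Q^l$ with $\mathbb F_2^d$. The polynomial $E$ and the matrices of the maps can be computed in the stated time by standard finite field algorithms. ∎
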